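\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,enumitem,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Pc}{\Prob_{\mathrm{chio}}}
\newcommand{\Pl}{\Prob_{\mathrm{lcf}}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\Fa}{\mathcal{F}}
\newcommand{\upV}{\mathrm{V}}
\newcommand{\upE}{\mathrm{E}}
\newcommand{\upX}{\mathrm{X}}
\newcommand{\upZ}{\mathrm{Z}}
\newcommand{\upB}{\mathrm{B}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\rk}{rk}

\title{The Chio measure as a sum over even subgraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
One step of Chio condensation, followed by halving, turns a uniformly random
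sign matrix into a random matrix with entries in $\{-1,0,+1\}$. Heinig
characterized the law $\Pc$ of this matrix by comparing it with the lazy coin
flip distribution $\Pl$. For an event that prescribes some of the entries, the
ratio of the two probabilities is $2^{\beta_1}$ if the signed bipartite graph
of the prescribed entries is balanced, and $0$ otherwise. Here $\beta_1$ is the
first Betti number of the graph.

We give a short, self-contained proof of this theorem in full generality.
Conditioning on the last row and column expresses the ratio as the mean of a
product, and multiplying out the product leaves a sum of signs over the cycle
space. We also recover Heinig's evasiveness result and his exact counts for up
to six prescribed entries. Finally, for $n\times n$ sign matrices, we show that
the change from typical agreement to typical disagreement of the two measures
occurs when the number of prescribed entries has order $n$.

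\medskip\noindent
{\it Keywords:} Betti number, Chio condensation, cycle space, high-temperature
expansion, $k$-wise independence, random sign matrices, signed graphs
\end{abstract}

\maketitle
{\scriptsize\tableofcontents}

\section{Introduction}

How likely is a uniformly random $n\times n$ matrix with entries $\pm1$ to be
singular? Successive upper bounds were found by Koml\'os \cite{Kom}, by Kahn,
Koml\'os and Szemer\'edi \cite{KKS}, by Tao and Vu \cite{TV}, and by Bourgain,
Vu and Wood \cite{BVW}. Tikhomirov \cite{Tik} proved that the probability is
$(\frac12+o(1))^n$, and a recent preprint of Hu, Song and Wu \cite{HSW}
announces the asymptotic formula $(2+o(1))n^22^{-n}$.

While the exponential rate was still unknown, Heinig \cite{Hei} proposed to
study the problem through the Chio condensate, whose entries are the
$2\times2$ minors that contain a fixed corner of the matrix. He compared the
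law $\Pc$ of the halved condensate with a product measure $\Pl$ for which
\cite{BVW} had found the rate. His central result \cite[Theorem~30]{Hei}
concerns the event $\Ev_B$ that a matrix extends a given partial matrix $B$.
Read $B$ as a signed bipartite graph $\upX_B$, with one edge for each nonzero
entry. Then $\Pc[\Ev_B]/\Pl[\Ev_B]$ is the size of the cycle space
$\upZ_1(\upX_B)$ if every circuit has positive sign, and is zero otherwise.

The only earlier proof that we know is Heinig's. He maps the sign matrices
realizing $B$ to certain constrained $2$-colourings of $\upX_B$. By cases on
the value of an entry, he shows that a colouring yields a realization, that the
map is well defined, and that its fibres have a specified common size
\cite[Lemma~28]{Hei}. He then quotes results of K\H{o}nig \cite{Kon} and Harary
\cite{Har} on the existence and number of the colourings
\cite[Lemmas~26 and~29]{Hei}.

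We replace these steps by one calculation. With independent uniform signs $x_v$
on the vertices, and with $\sigma_B$ denoting the signs of the edges,
\begin{equation}\label{eq:all}
\frac{\Pc[\Ev_B]}{\Pl[\Ev_B]}
=\Ex\prod_{uv\in\upE(\upX_B)}\bigl(1+\sigma_B(uv)\,x_ux_v\bigr)
=\sum_{F\in\upZ_1(\upX_B)}\ \prod_{e\in F}\sigma_B(e).
\end{equation}
The terms of the last sum either all equal $1$ or cancel in pairs, and these
are the two alternatives of the theorem. No realization, colouring or spanning
tree has to be constructed, and no result about signed graphs is quoted. The
whole proof consists of Section~\ref{sec:lemmas} and the few lines after
Theorem~\ref{thm:main}. The rest of the note derives consequences, including
the two counting theorems of \cite{Hei}.

The ingredients have precedents. Reading the last row and column as signs on
the vertices is Heinig's idea. The second equality in \eqref{eq:all} is van der
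Waerden's high-temperature expansion for the Ising model \cite{vdW}. Writing a
likelihood ratio as the mean of a product over hidden vertex signs is standard
for block models \cite[Section~5]{MNS}, and Lemma~\ref{lem:cond} identifies
$\Pc$ as a noiseless bipartite instance of the censored block model
\cite{ABBS}. The limited independence of the products $x_ux_v$ on a graph
without short circuits is used by Doron, Murtagh, Vadhan and Zuckerman
\cite[Section~1.4]{DMVZ}, following Alon and Nussboim \cite{AN}. What we add is
the first equality in \eqref{eq:all}, which makes the expansion applicable to
Chio condensation.

\section{Definitions}

Our notation mostly follows \cite{Hei}. Write $[n]=\{1,\dots,n\}$,
$\{\pm\}=\{-1,+1\}$ and $\{0,\pm\}=\{-1,0,+1\}$. Throughout, $s,t\geq2$ and
$I\subseteq J\subseteq[s-1]\times[t-1]$. The sets $I$ and $J$ may be empty.

For a finite simple graph $X$, let $f_0(X)$, $f_1(X)$ and $\beta_0(X)$ count
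its vertices, edges and components. A \emph{circuit} is a simple cycle, viewed
as a set of edges. The \emph{cycle space} $\upZ_1(X)$ consists of the sets
$F\subseteq\upE(X)$ in which every vertex has even degree. The \emph{coboundary
space} $\upB^1(X)$ consists of the cuts $\{uv\in\upE(X)\colon x_u\neq x_v\}$
with $x\in\{\pm\}^{\upV(X)}$. Both are vector spaces over $\mathbb{Z}/2$ under
the symmetric difference $\triangle$, and $\beta_1(X):=\dim\upZ_1(X)$.

For $\sigma\colon\upE(X)\to\{\pm\}$ put $\sigma(F):=\prod_{e\in F}\sigma(e)$,
so that $\sigma(F\triangle F')=\sigma(F)\sigma(F')$. The signed graph
$(X,\sigma)$ is \emph{balanced} if $\sigma(D)=1$ for every circuit $D$.

\begin{definition}[the measures $\Pc$ and $\Pl$]
Let $A=(a_{i,j})$ be uniformly distributed on $\{\pm\}^{[s]\times[t]}$. Its
halved Chio condensate $C$ has the entries
\[
c_{i,j}:=\tfrac12\,(a_{i,j}a_{s,t}-a_{i,t}a_{s,j}),
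\qquad (i,j)\in[s-1]\times[t-1].
\]
The \emph{Chio measure} $\Pc$ on $\{0,\pm\}^J$ is the law of $C|_J$. Under the
\emph{lazy coin flip distribution} $\Pl$ on $\{0,\pm\}^J$, the entries are
independent with law $\lambda$, where $\lambda(0)=\frac12$ and
$\lambda(\pm1)=\frac14$.
\end{definition}

Heinig samples only those entries of $A$ that occur in $C|_J$, which gives the
same measure.

\begin{definition}[the event and the signed graph of a partial matrix]
For $B=(b_{i,j})\in\{0,\pm\}^I$ put $\dom(B):=|I|$ and
$\Ev_B^J:=\{B'\in\{0,\pm\}^J\colon B'|_I=B\}$. The graph $\upX_B$ has a vertex
$(i,t)$ for each row $i$ meeting $I$ and a vertex $(s,j)$ for each column $j$
meeting $I$. Each $(i,j)\in I$ with $b_{i,j}\neq0$ gives an edge $e$ between
$(i,t)$ and $(s,j)$, with sign $\sigma_B(e):=b_{i,j}$.
\end{definition}

By these definitions,
\begin{equation}\label{eq:basic}
\Pc[\Ev_B^J]=\Prob[\,C|_I=B\,],\qquad
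\Pl[\Ev_B^J]=\prod_{(i,j)\in I}\lambda(b_{i,j})
=(\tfrac12)^{\dom(B)+f_1(\upX_B)}.
\end{equation}
Neither value depends on $J$, so we sometimes omit it.

\section{Lemmas}\label{sec:lemmas}

Call the last row and the last column of $A$ its \emph{border}.

\begin{lemma}[the condensate given the border]\label{lem:cond}
For $i<s$ and $j<t$ put $x_{(i,t)}:=-a_{i,t}$ and $x_{(s,j)}:=a_{s,j}$. Given
the border, the $c_{i,j}$ are independent, and $c_{i,j}$ is uniform on
$\{0,\,x_{(i,t)}x_{(s,j)}\}$. Thus, for $b\in\{0,\pm\}$,
\begin{equation}\label{eq:cond}
\Prob[\,c_{i,j}=b\mid\text{\rm border}\,]
=\lambda(b)\,\bigl(1+b\,x_{(i,t)}x_{(s,j)}\bigr).
\end{equation}
\end{lemma}

\begin{proof}
We have $c_{i,j}=\frac12(a_{i,j}a_{s,t}+x_{(i,t)}x_{(s,j)})$. Given the border,
the products $a_{i,j}a_{s,t}$ are independent uniform signs.
\end{proof}

\begin{lemma}[expansion over even subgraphs]\label{lem:even}
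Let $(X,\sigma)$ be a signed graph and let $x$ be uniform on
$\{\pm\}^{\upV(X)}$. Then
\begin{equation}\label{eq:even}
\Ex\prod_{uv\in\upE(X)}\bigl(1+\sigma(uv)\,x_ux_v\bigr)
=\sum_{F\in\upZ_1(X)}\sigma(F)
=\begin{cases}
|\upZ_1(X)|&\text{if $(X,\sigma)$ is balanced,}\\
0&\text{otherwise.}
\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
Multiplying out gives a term $\sigma(F)\prod_v x_v^{\deg_F(v)}$ for each
$F\subseteq\upE(X)$. Its mean is $\sigma(F)$ if all degrees are even, and $0$
otherwise. This is the first equality.

If a circuit $D$ has $\sigma(D)=-1$, then $F\mapsto F\triangle D$ permutes
$\upZ_1(X)$ and negates every term, so the sum is $0$. If there is no such
circuit, every term is $1$, because every $F\in\upZ_1(X)$ is a disjoint union
of circuits. Indeed, a nonempty such $F$ has no vertex of degree one and so
contains a circuit; remove the circuit and repeat.
\end{proof}

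The two usual dimension formulas are needed only to restate the answer in
terms of cuts. For completeness we deduce them too.

\begin{corollary}[dimensions]\label{cor:dim}
For every graph, $\beta_1=f_1-f_0+\beta_0$ and $|\upB^1|=2^{f_0-\beta_0}$.
\end{corollary}

\begin{proof}
For $\sigma\equiv1$, the product in \eqref{eq:even} equals $2^{f_1}$ on the
$2^{\beta_0}$ vectors $x$ that are constant on components, and vanishes
elsewhere. Hence $2^{f_1+\beta_0-f_0}=2^{\beta_1}$. The same vectors form the
kernel of the homomorphism that sends $x$ to its cut, which gives the second
formula.
\end{proof}

\section{Evaluating the Chio measure}

\begin{theorem}[{Heinig's characterization \cite[Theorem~30]{Hei}}]
\label{thm:main}
Let $s,t\geq2$, let $I\subseteq J\subseteq[s-1]\times[t-1]$ and let
$B\in\{0,\pm\}^I$. Each of the following is equivalent to $\Pc[\Ev_B^J]>0$:
\begin{enumerate}[label={\rm(C\arabic*)}]
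\item\label{C1} $(\upX_B,\sigma_B)$ is balanced;
\item\label{C2} $\Pc[\Ev_B^J]=(\frac12)^{\dom(B)+f_0(\upX_B)-\beta_0(\upX_B)}
=(\frac12)^{\dom(B)}\big/\,|\upB^1(\upX_B)|$;
\item\label{C3} $\Pc[\Ev_B^J]=2^{\beta_1(\upX_B)}\,\Pl[\Ev_B^J]
=|\upZ_1(\upX_B)|\cdot\Pl[\Ev_B^J]$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $b=b_{i,j}$ in \eqref{eq:cond}, multiply over $(i,j)\in I$, and average
over the border. By conditional independence and \eqref{eq:basic},
\[
\Pc[\Ev_B^J]=\Pl[\Ev_B^J]\cdot
\Ex\prod_{uv\in\upE(\upX_B)}\bigl(1+\sigma_B(uv)\,x_ux_v\bigr).
\]
The $x_v$ are independent uniform signs, so Lemma~\ref{lem:even} applies. In
the balanced case it gives the positive value in \ref{C3}, and otherwise it
gives $0$. The values in \ref{C2} and \ref{C3} coincide by \eqref{eq:basic} and
Corollary~\ref{cor:dim}.
\end{proof}

\begin{corollary}[agreement of the two measures]\label{cor:forest}
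We have $\Pc[\Ev_B]=\Pl[\Ev_B]$ if and only if $\upX_B$ is a forest. In
particular, the entries of $C$ have law $\lambda$ and are $3$-wise independent.
\end{corollary}

\begin{proof}
A forest is balanced and has $\beta_1=0$. For any other graph the ratio of the
two probabilities is $0$ or at least $2$. A bipartite graph with at most three
edges is a forest.
\end{proof}

Heinig derives the next statement from a general theorem of Yao on bipartite
graph properties; see \cite[Corollary~36]{Hei}. The classical greedy adversary
is enough (for such arguments see \cite{BEL}).

\begin{corollary}[evasiveness]
Let $I$ be a $p\times p'$ rectangle with $p,p'\geq2$. A deterministic algorithm
that queries entries of $B\in\{0,\pm\}^I$ and decides whether
$\Pc[\Ev_B]=\Pl[\Ev_B]$ must query all $pp'$ entries in the worst case.
\end{corollary}

\begin{proof}
Answer each new query with $+1$, unless that would close a circuit, in which
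case answer $0$. Suppose the algorithm stops without querying the position $e$.
Fill in all other unread positions by the same rule. The nonzero entries form a
maximal forest in the connected graph $K_{p,p'}-e$, hence a spanning tree. So
$\upX_B$ is a forest exactly when the entry at $e$ is zero. By
Corollary~\ref{cor:forest}, the algorithm errs on some completion.
\end{proof}

\subsection{Counting the events on which $\Pc$ and $\Pl$ differ}
\label{sec:count}

Let $s=t=n\geq3$ and $m:=n-1$. A \emph{$k$-specification} is a partial matrix
$B\in\{0,\pm\}^I$ with $I\subseteq[m]^2$ and $|I|=k$. There are
$3^k\binom{m^2}{k}$ of them. Let $\Fa(k,n)$ be the set of those with
$\Pc[\Ev_B]\neq\Pl[\Ev_B]$, and let $\Fa_{\ell}(k,n)\subseteq\Fa(k,n)$ consist
of those with $\Pc[\Ev_B]=\ell\cdot\Pl[\Ev_B]$. For $k\geq4$ put
\[
\xi:=16\tbinom m2^2,\qquad
g_k:=3^{k-4}\tbinom{m^2-4}{k-4}\,\xi,\qquad
h:=384\tbinom m3^2,\qquad
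w:=128\tbinom m2\tbinom m3.
\]

\begin{theorem}[{number of exceptions \cite[Theorem~51]{Hei}}]\label{thm:count}
For $k\leq3$ the set $\Fa(k,n)$ is empty. For $k\in\{4,5\}$ we have
$|\Fa(k,n)|=g_k$ and $|\Fa_0(k,n)|=|\Fa_2(k,n)|=g_k/2$. For $k=6$,
\begin{align*}
|\Fa(6,n)|&=g_6+h-2w, & |\Fa_0(6,n)|&=\tfrac12(g_6+h)-\tfrac34w,\\
|\Fa_2(6,n)|&=\tfrac12(g_6+h-3w), & |\Fa_4(6,n)|&=\tfrac14w.
\end{align*}
\end{theorem}

Expanding in $n$ gives the polynomials stated in \cite[Theorem~51]{Hei}. The
double count below is Heinig's, but we do not need his list of twenty graphs.

\begin{proof}
Corollary~\ref{cor:forest} settles $k\leq3$, so let $4\leq k\leq6$. Suppose
$\upX_B$ has distinct circuits $D,D'$. Every nonzero element of
$\upZ_1(\upX_B)$ has at least four edges, so
\[
12\geq2\,|D\cup D'|=|D|+|D'|+|D\triangle D'|\geq12.
\]
Thus $k=6$, and $D,D'$ are $2\times2$ rectangles with two common positions.
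They fill a $2\times3$ or $3\times2$ rectangle, so $\upX_B\cong K_{2,3}$. There
are $2\cdot2^6\binom m2\binom m3=w$ such $B$, each with three circuits and
$\beta_1=2$. Every other member of $\Fa(k,n)$ has one circuit and $\beta_1=1$.

Now count the pairs consisting of a $k$-specification and one of its circuits.
There are $\xi$ signed $4$-circuits, and choosing the other $k-4$ entries gives
$g_k$ pairs. For $k=6$ there are also $6\cdot2^6\binom m3^2=h$ pairs with a
$6$-circuit, since $K_{3,3}$ has six of these. So the number of $B$ with
$\beta_1=1$ is $g_k$ for $k=4,5$, and $g_6+h-3w$ for $k=6$.

Finally, for each $x$ the product in \eqref{eq:even} averages to $1$ over all
$\sigma$. Hence a fraction $2^{-\beta_1}$ of the signings of any graph is
balanced, as K\H{o}nig \cite{Kon} showed. By Theorem~\ref{thm:main} these
signings have ratio $2^{\beta_1}$ and the others have ratio $0$. The formulas
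follow.
\end{proof}

The finer count by isomorphism type fits into one table. Let $Q$ be the
$4$-circuit and let $Q'$ be $Q$ with a pendant edge. Let $Q_{\rm s}$,
$Q_{\rm o}$ and $Q_{\rm a}$ be $Q$ with two pendant edges at the same vertex,
at opposite vertices and at adjacent vertices, respectively. Let $P$ be the
path with two edges, and let $Q_{\rm p}$ be $Q$ with $P$ attached by one end.
We write $+$ for disjoint union.

\begin{table}[ht]
\centering\scriptsize
\setlength{\tabcolsep}{3pt}
\begin{tabular}{cccccc}
\toprule
row & number & both nonzero & only first nonzero & only second nonzero
& both zero\\
& of pairs & (weight $4$) & (weight $2$) & (weight $2$) & (weight $1$)\\
\midrule
1 & $2r$   & $K_{2,3}$   & $Q'$         & $Q'$         & $Q+K_1$\\
2 & $4q$   & $Q_{\rm s}$ & $Q'+K_1$     & $Q'+K_1$     & $Q+2K_1$\\
3 & $4q$   & $Q_{\rm o}$ & $Q'+K_1$     & $Q'+K_1$     & $Q+2K_1$\\
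4 & $4r^2$ & $Q_{\rm a}$ & $Q'+K_1$     & $Q'+K_1$     & $Q+2K_1$\\
5 & $4r^2$ & $Q_{\rm p}$ & $Q'+K_1$     & $Q+K_2$      & $Q+2K_1$\\
6 & $8rq$  & $Q'+K_2$    & $Q'+2K_1$    & $Q+K_2+K_1$  & $Q+3K_1$\\
7 & $2rq$  & $Q+P$       & $Q+K_2+K_1$  & $Q+K_2+K_1$  & $Q+3K_1$\\
8 & $2q^2$ & $Q+2K_2$    & $Q+K_2+2K_1$ & $Q+K_2+2K_1$ & $Q+4K_1$\\
\bottomrule
\end{tabular}
\medskip
\caption{Adding two positions to a signed $4$-circuit. Here $r=n-3$ and
$q=r(r-1)/2$.}\label{tab}
\end{table}

\begin{theorem}[{exceptions by isomorphism type \cite[Theorem~44]{Hei}}]
Let $n\geq3$ and $r:=n-3$. The members $B$ of $\Fa(k,n)$ are distributed over
the types of $\upX_B$ as follows.
\begin{enumerate}[label={\rm(\roman*)}]
\item For $k=4$, there are $\xi$ of type $Q$.
\item For $k=5$, the types $Q+K_1$, $Q'$, $Q+2K_1$ and $Q+K_2$ occur $4r\xi$,
$8r\xi$, $r^2\xi$ and $2r^2\xi$ times, respectively.
\item For $k=6$, the graph $K_{2,3}$ occurs $w$ times and the $6$-circuit $h$
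times. The count for any other type is $\xi$ times the sum, over its
occurrences in Table~\ref{tab}, of the number of pairs times the weight.
\end{enumerate}
\end{theorem}

For example, when $k=6$ the type $Q'+K_1$ occurs $(24r^2+32q)\,\xi$ times.

\begin{proof}
We have already counted $K_{2,3}$ and the $6$-circuit. Every other type has a
unique circuit, of length four. Choose this circuit $Q$ and its signs in one of
$\xi$ ways, which proves (i). View the remaining positions as edges of
$K_{m,m}$. Each side has $r$ vertices outside $Q$. There are $4r$ \emph{near}
edges, with one end on $Q$, and $r^2$ \emph{far} edges, with no end on $Q$.
Giving one of them the value $0$ or a value $\pm1$ proves (ii).

For (iii) we sort the unordered pairs of these edges. Two near edges share
their outer end in $2r$ ways. Otherwise they are attached to $Q$ at the same
vertex ($4q$ ways), at opposite vertices ($2r(r-1)=4q$ ways) or at adjacent
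vertices ($4r^2$ ways). This gives rows 1--4. Each near edge meets $r$ far
edges and misses $r^2-r=2q$ of them. This gives rows 5 and 6, where the near
edge is listed first. Two far edges meet in $2rq$ ways and are disjoint in
$2q^2$ ways, giving rows 7 and 8. A nonzero entry has two possible signs, while
a zero entry deletes the edge and keeps its ends. This gives the weights and
the remaining columns.
\end{proof}

\section{Connection to singular sign matrices}

Lemma~\ref{lem:cond} also yields the classical passage from sign matrices to
$\{0,1\}$-matrices. Heinig obtains the following facts from his
characterization, Chio's identity and a switching argument
\cite[Corollaries~32 and~33, Lemma~53, Proposition~62]{Hei}.

\begin{proposition}[forgetting the signs]
The matrix $|C|:=(|c_{i,j}|)$ is uniform on $\{0,1\}^{[s-1]\times[t-1]}$, and
over $\mathbb{Q}$ we have $\rk A-1=\rk C=\rk|C|$. Moreover, averaging $\Pc$
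over the matrices in $\{0,\pm\}^J$ with a given support yields $\Pl$.
\end{proposition}

\begin{proof}
Uniformity is immediate from Lemma~\ref{lem:cond}. So both measures give mass
$2^{-|J|}$ to each support, and $\Pl$ spreads this mass evenly, which proves
the last claim. The lemma also gives $c_{i,j}=x_{(i,t)}|c_{i,j}|\,x_{(s,j)}$,
whence $\rk C=\rk|C|$. For each $i<s$, subtract $a_{i,t}a_{s,t}$ times the last
row of $A$ from row $i$. This clears the last column above $a_{s,t}\neq0$ and
leaves the block $2a_{s,t}C$, so $\rk A=1+\rk C$.
\end{proof}

\section{Concluding questions}

\subsection{How many entries can be prescribed?}

In the setting of Section~\ref{sec:count}, for $k\leq m^2$, let $\rho(k,n)$ be
the fraction of $k$-specifications that lie in $\Fa(k,n)$. Heinig proves
$\rho(k,n)=O(n^{-2})$ for fixed $k$. In \cite[Section~6.2]{Hei} he asks whether
$O(n^{-4})$ holds, and at what order of growth of $k$ the exceptions take over.
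The standard count of circuits in a random graph, which goes back to Erd\H{o}s
and R\'enyi \cite{ER}, answers both questions.

\begin{proposition}[the transition has linear order]
Let $n\geq3$, $m=n-1$, $1\leq k\leq m^2$ and $\gamma:=2k/(3m)$. Then
\[
\rho(k,n)\leq\frac{\gamma^4}{4(1-\gamma^2)}\quad\text{if }\gamma<1,
\qquad\qquad
\rho(k,n)\geq1-\frac8k\quad\text{if }k\geq4m.
\]
In particular, as $n\to\infty$, we have $\rho(k,n)=O(k^4/n^4)$ for $k=o(n)$,
and $\rho(k,n)\to1$ for $4m\leq k\leq m^2$.
\end{proposition}

\begin{proof}
Choose a $k$-specification $B$ uniformly. Its domain is a uniform $k$-set, and
its entries are independently nonzero with probability $\frac23$. By
Corollary~\ref{cor:forest}, $\rho(k,n)$ is the probability that $\upX_B$ has a
circuit. The graph $K_{m,m}$ has at most $m^{2j}/(2j)$ circuits of length $2j$,
and each lies in $\upX_B$ with probability at most $(2k/(3m^2))^{2j}$. Hence
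$\rho(k,n)\leq\sum_{j\geq2}\gamma^{2j}/(2j)$, which gives the first bound.

The number of edges of $\upX_B$ is binomial with mean $2k/3$ and variance
$2k/9$. If $k\geq4m$, a forest in $K_{m,m}$ has fewer than $k/2$ edges. By
Chebyshev's inequality, $\upX_B$ is therefore a forest with probability at most
$(2k/9)/(k/6)^2=8/k$.
\end{proof}

\subsection{What happens after a second condensation?}

Identity \eqref{eq:all} rests on the fact that the conditional law
\eqref{eq:cond} depends on a single product of a row sign and a column sign.
Minors of order three that share a fixed $2\times2$ corner are still
independent given the last two rows and columns, but each row and each column
now carries two signs. Does their joint law have a comparably simple
description in terms of graphs?

\begin{thebibliography}{99}

\bibitem{ABBS} E.~Abbe, A.~S.~Bandeira, A.~Bracher and A.~Singer,
\emph{Decoding binary node labels from censored edge measurements: phase
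transition and efficient recovery}, arXiv:1404.4749.

\bibitem{AN} N.~Alon and A.~Nussboim, \emph{$k$-wise independent random
graphs}, arXiv:0804.1268.

\bibitem{BEL} M.~R.~Best, P.~van Emde Boas and H.~W.~Lenstra, Jr.,
\emph{A sharpened version of the Aanderaa--Rosenberg conjecture}, Report
ZW~30/74, Mathematisch Centrum, Amsterdam, 1974.

\bibitem{BVW} J.~Bourgain, V.~H.~Vu and P.~M.~Wood, \emph{On the singularity
probability of discrete random matrices}, J. Funct. Anal. \textbf{258} (2010),
559--603.

\bibitem{DMVZ} D.~Doron, J.~Murtagh, S.~Vadhan and D.~Zuckerman,
\emph{Spectral sparsification via bounded-independence sampling},
arXiv:2002.11237.

\bibitem{ER} P.~Erd\H{o}s and A.~R\'enyi, \emph{On the evolution of random
graphs}, Publ. Math. Inst. Hungar. Acad. Sci. \textbf{5} (1960), 17--61.

\bibitem{Har} F.~Harary, \emph{On the notion of balance of a signed graph},
Michigan Math. J. \textbf{2} (1953--54), 143--146.

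\bibitem{Hei} P.~Heinig, \emph{Chio condensation and random sign matrices},
arXiv:1103.2717 (2011). Statement numbers refer to the revised version.

\bibitem{HSW} X.~Hu, Z.~Song and X.~Wu, \emph{Sharp singularity asymptotics for
discrete random matrices}, arXiv:2609.39463 (2026).

\bibitem{KKS} J.~Kahn, J.~Koml\'os and E.~Szemer\'edi, \emph{On the probability
that a random $\pm1$-matrix is singular}, J. Amer. Math. Soc. \textbf{8}
(1995), 223--240.

\bibitem{Kom} J.~Koml\'os, \emph{On the determinant of $(0,1)$ matrices},
Studia Sci. Math. Hungar. \textbf{2} (1967), 7--21.

\bibitem{Kon} D.~K\H{o}nig, \emph{Theorie der endlichen und unendlichen
Graphen}, Akademische Verlagsgesellschaft, Leipzig, 1936.

\bibitem{MNS} E.~Mossel, J.~Neeman and A.~Sly, \emph{Stochastic block models
and reconstruction}, arXiv:1202.1499.

\bibitem{TV} T.~Tao and V.~Vu, \emph{On the singularity probability of random
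Bernoulli matrices}, J. Amer. Math. Soc. \textbf{20} (2007), 603--628.

\bibitem{Tik} K.~Tikhomirov, \emph{Singularity of random Bernoulli matrices},
Ann. of Math. (2) \textbf{191} (2020), 593--634.

\bibitem{vdW} B.~L.~van der Waerden, \emph{Die lange Reichweite der
regelm\"a{\ss}igen Atomanordnung in Mischkristallen}, Z. Physik \textbf{118}
(1941), 473--488.

\end{thebibliography}

\end{document}
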